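# Assume-Guarantee Synthesis with Private Memory Is Undecidable under Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assume-guarantee synthesis (AGS) completes the sketch of a concurrent program by giving each process a finite-state controller. In the formulation of Bloem, Chatterjee, Jacobs and Könighofer, the memory of a controller is private and changes only when its process is scheduled. We ask whether this problem is decidable if every process sees every variable of the sketch. It is not: two processes and a single GR(1) formula suffice for undecidability, although the corresponding graph game is solvable in polynomial time. Our proof builds sketches that have a solution exactly when two paths in a simplicial complex are homotopic. For invariants, we show that AGS under perfect information is polynomial for two processes and undecidable for three. In contrast, if the controllers may add shared memory of any finite size, accessed atomically, then AGS is decidable even under partial information. We determine its complexity for every fixed number of processes.

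## 1 Introduction

The processes of a concurrent program should work together, but none should depend on the details of another. Assume-guarantee synthesis [7] expresses this by two requirements. The synthesized processes jointly satisfy all specifications, and each satisfies its own specification with arbitrary partners, provided that the partners satisfy theirs.

Bloem, Chatterjee, Jacobs and Könighofer [4] extended AGS to partial information and classified its complexity. When memory is not bounded in advance, their classification depends on what the processes can see. Under partial information, AGS is undecidable. Under perfect information, it is listed as polynomial for safety and GR(1), and as 2EXPTIME-complete for LTL.

These upper bounds come from graph games in which a strategy reads the whole history. The programs defined in [4] are weaker. A process sees the whole state, but only when it is scheduled, and it cannot read the memory that synthesis adds to its partner. We therefore ask: *does perfect information make AGS decidable when the added memory is private?*

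**GR(1) specifications.** Our main result is a negative answer for two finite-state processes with one common GR(1) specification (Theorem 1). Thus the GR(1) and LTL upper bounds just mentioned hold for the games of [4], but not for its refinements.

The usual route to undecidability hides a computation from the processes, either in local variables or in the specification. Neither is available here. All variables of the sketch are visible, and a GR(1) formula depends only on which states occur infinitely often. We use instead that a process cannot notice a change that is undone before its next step. As a result, two finite-state processes can agree only approximately on the recent past, and we turn this into a question about homotopy. Every instance that we construct can be solved with *one* added shared bit. No computable amount of private memory can replace this bit, even among the instances where some finite amount does.

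**Invariants.** For two processes with invariants as specifications, AGS under perfect information is polynomial (Theorem 2). This needs a new algorithm, because the game can give the wrong answer. For three processes the problem is undecidable (Theorem 3), although cooperative synthesis remains polynomial.

**Shared memory.** Added shared variables are mentioned in [4] as an extension of a semi-decision procedure, and the search for decidable cases with partial information is left as future work. We show that this extension is such a case, provided that the number of added variables is not bounded in advance (Theorem 4). This remains true if a replaced partner may overwrite the added variables arbitrarily.

## 2 Motivating Example

We first describe informally a one-dimensional version of our main construction.

**Sketch.** Two processes share a bit. The environment tells the scheduled process either to flip the bit or to answer a question with $p$ or $q$. A flip goes *north* if process 1 raises the bit or process 2 lowers it, and *south* otherwise. Write $b_i$ for a flip by process $i$. Starting from value 0, the sequence $b_1b_2b_1b_2\cdots$ goes north and $b_2b_1b_2b_1\cdots$ goes south. A process may be made to erase its answer before the other process is scheduled.

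**Specification.** If the flips stop, the answers of both processes must settle on a common value. If the flips continue and eventually all go north, the answers must settle on $p$. For south, they must settle on $q$.

**One shared bit suffices.** The processes record the direction of the last flip and answer accordingly. A strategy in the graph game can do the same.

**Private memory fails.** Two successive flips by one process are invisible to the other. Since the settled answers must agree, inserting such a pair into a history changes neither of them. Repeated insertions turn the empty history into each of

$$(b_2b_1)^k(b_1b_2)^k \qquad\text{and}\qquad (b_1b_2)^k(b_2b_1)^k .$$

The first ends with a long trip north, and the second with a long trip south. If questions are suitably interspersed, finite-state processes must settle on $p$ after the first and on $q$ after the second. This is a contradiction.

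**Approximate agreement.** Suppose now that the answers lie on a path from $p$ to $q$, and need only settle on neighbouring vertices. Then each process can follow the flips with a saturating counter. With a second bit, the processes can approximately agree on a point in a square, at any resolution they choose. A specification can prescribe the answers on the boundary of the square. Whether the interior can be filled in is undecidable.

## 3 Definitions

We use the model of [4], with valuations of variables written as elements of finite sets.

**Sketches and runs.** A *sketch* for $n\ge2$ processes has finite nonempty sets $Q$ of states, $I$ of inputs and $C$ of choices, and an initial state $s_0$. These sets represent the valuations of the state variables, the uncontrollable inputs and the controllable inputs. Process $i$ has a transition function $\tau_i:Q\times I\times C\to Q$ and an observation function $o_i:Q\times I\to O_i$. The sketch has *perfect information* if every $o_i$ is the identity. In binary encoding, this is a program in which all state and input variables are common to all processes.

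A *step* of process $i$ is a tuple $(s,i,y,c)$. It leads from $s$ to its *target* $\tau_i(s,y,c)$. A *run* is a sequence of consecutive steps from $s_0$. It is *fair* if every process takes infinitely many steps. Quantifying over fair runs is the same as quantifying over inputs and fair schedulers. (In [4] the first input is fixed. This does not affect our undecidability proofs, where all runs can be prefixed with a step that leaves $s_0$ unchanged.)

**Specifications.** Specifications are LTL formulas whose atoms are subsets of $Q\times I$. As in [4], a *safety* formula is an invariant $\mathsf G B$, and a *GR(1)* formula has the form $\bigwedge_k\mathsf{GF}\,B_k\to\bigwedge_l\mathsf{GF}\,B'_l$. The conjuncts on the right are its *guarantees*. Complexity is measured in the size of the explicit sketch and the formulas.

**Refinements.** A *refinement* of process $i$ is a finite Mealy machine $\rho_i:M_i\times O_i\to M_i\times C$ with an initial memory value. It is executed at the steps of process $i$ only, and its memory is private. A run *conforms* to $\rho_i$ if process $i$ makes the choices that $\rho_i$ outputs. A *joint run* conforms to the refinements of all processes. Every finite joint run extends to a fair one.

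**Assume-guarantee synthesis.** Given a sketch and specifications $\Phi_1,\dots,\Phi_n$, AGS asks whether there are refinements $\rho_1,\dots,\rho_n$ with the following properties.

- (AG$_i$), for each $i$: every fair run that conforms to $\rho_i$ satisfies $\big(\bigwedge_{j\ne i}\Phi_j\big)\to\Phi_i$.
- (Joint): every fair joint run satisfies $\bigwedge_j\Phi_j$.

For $n=2$ this is the problem of [4]; for more processes compare [8]. *Cooperative synthesis* asks for (Joint) only. The two problems coincide if all $\Phi_i$ are equal.

## 4 Complexity and Decidability with Private Memory

Table 1 summarizes our results. This section proves the first two columns. Undecidability carries over to more processes by adding processes that never change the state and have the specification *true*.

| | Private memory, perfect information, $n=2$ | Private memory, perfect information, $n\ge3$ | Shared memory, partial information, fixed $n\ge2$ |
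|---|---|---|---|
| Safety | in P | undecidable | EXPTIME-complete |
| GR(1) | undecidable | undecidable | EXPTIME-complete |
| LTL | undecidable | undecidable | 2EXPTIME-complete |

*Table 1. AGS with finite memory whose size is not bounded in advance.*

### 4.1 Two Processes, GR(1)

**Theorem 1.** *AGS for two processes under perfect information is undecidable for GR(1) specifications. This holds even if $\Phi_1=\Phi_2$ is a formula with five guarantees, and hence also for cooperative synthesis.*

We reduce from the following problem. A simple path in a simplicial complex is *induced* if the complex has no further edges between its vertices.

**Lemma 1.** *Given a finite simplicial complex $K$ of dimension at most two, vertices $p\neq q$, and induced paths $A_{\mathsf E},A_{\mathsf W}$ from $q$ to $p$, it is undecidable whether the two paths are homotopic with fixed endpoints.*

*Proof.* By the unsolvability of the word problem for groups, it is undecidable whether a closed edge path $\gamma_0,\dots,\gamma_m=\gamma_0$ in a finite two-dimensional complex is null-homotopic [24]. We may assume $m\ge3$. Add new vertices $c_k$ and the triangles $\{c_k,\gamma_k,\gamma_{k+1}\}$ and $\{c_k,c_{k+1},\gamma_{k+1}\}$, with indices modulo $m$. The new complex collapses to the old one, and the simple cycle through the $c_k$ is freely homotopic to $\gamma$. Cut this cycle at two vertices into two paths. After a barycentric subdivision, both paths are induced. ∎

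**The sketch.** Let $V$ be the set of vertices of $K$ and $\Sigma$ its set of nonempty simplices. A *label* is a vertex, a simplex, or one of the four *directions* $\mathsf{E},\mathsf{W},\mathsf{N},\mathsf{S}$. The vertex $v$ and the simplex $\{v\}$ are different labels.

A state consists of two bits $\alpha,\beta$ and a register $\ell$ that holds a label or $\bot$. The initial state is $(0,0,\bot)$. Both processes see everything. There are four inputs, and each overwrites $\ell$.

| Input | Effect of the step |
|---|---|
| flip $\alpha$ | Negate $\alpha$. Write $\mathsf E$ if process 1 raises it or process 2 lowers it, and $\mathsf W$ otherwise. |
| flip $\beta$ | Negate $\beta$. Write $\mathsf N$ if process 1 raises it or process 2 lowers it, and $\mathsf S$ otherwise. |
| ask | Process 1 writes a vertex of its choice. Process 2 writes a simplex of its choice. |
| clear | Write $\bot$. |

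**The specification.** We call the following five sets of labels *regions*:

$$V\cup\Sigma,\qquad \{\mathsf E,\mathsf N,\mathsf S\}\cup V,\qquad \{\mathsf W,\mathsf N,\mathsf S\}\cup V,\qquad \{\mathsf N\}\cup\Sigma,\qquad \{\mathsf S\}\cup\Sigma .$$

We call the following sets *patterns*, where a path stands for its set of vertices:

$$
\begin{aligned}
D_v&=\{v\}\cup\{\sigma\in\Sigma: v\in\sigma\}\quad(v\in V), & D_*&=\{\mathsf N,\mathsf S\}\cup V,\\
D_{\mathsf E}&=\{\mathsf E,\mathsf N,\mathsf S\}\cup A_{\mathsf E}, & D_{\mathsf N}&=\{\mathsf N,\{p\}\},\\
D_{\mathsf W}&=\{\mathsf W,\mathsf N,\mathsf S\}\cup A_{\mathsf W}, & D_{\mathsf S}&=\{\mathsf S,\{q\}\}.
\end{aligned}
$$

Both processes have the specification

$$\Phi=\bigwedge_{\text{patterns }D}\mathsf{GF}\,(\ell\notin D\cup\{\bot\})\ \to \bigwedge_{\text{regions }R}\mathsf{GF}\,(\ell\notin R\cup\{\bot\}).$$

Let $\mathrm{Inf}$ be the set of labels that a run writes infinitely often. Then $\Phi$ says: *if $\mathrm{Inf}$ is contained in a region, then it is contained in a pattern.*

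**Tracking the flips.** Let $\xi$ be the number of $\mathsf E$-flips so far minus the number of $\mathsf W$-flips. A step of process 1 changes $\xi$ by the change of $\alpha$, and a step of process 2 changes it by the negative of that change. Hence:

$(*)$ An uninterrupted sequence of steps of one process changes $\xi$ by at most 1. The change is determined by the process and by the values of $\alpha$ before and after the sequence.

Fix $L\ge1$. Process $i$ stores the value of $\alpha$ after its last step and a counter $x_i\in\{0,\dots,L\}$, both initially 0. At each of its steps it performs the update

$$x_i:=\min(\max(x_i+\delta,0),L)$$

twice. The first time, $\delta$ is the change of $\xi$ since its last step, which it knows by $(*)$. The second time, $\delta$ is the change caused by the present step. It maintains a counter $x_i'$ for $\beta,\mathsf N,\mathsf S$ in the same way. Put $z_i=(x_i,x_i')$.

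**Lemma 2.** *The following hold in every fair run.*

1. *If there are finitely many flips, then $z_1$ and $z_2$ are eventually constant, with $\|z_1-z_2\|_\infty\le1$.*
2. *If $\mathsf E\in\mathrm{Inf}$ and $\mathsf W\notin\mathrm{Inf}$, then eventually always $x_1=x_2=L$. With $\mathsf E$ and $\mathsf W$ exchanged, eventually always $x_1=x_2=0$. The same holds for $\mathsf N,\mathsf S$ and $x_1',x_2'$.*

*Proof.* It suffices to treat the first coordinate. Let $\xi_i$ be the sum of the values $\delta$ that process $i$ has used so far. This is the value of $\xi$ that it learned last. By $(*)$, we have $|\xi_1-\xi_2|\le1$ after every update.

Put $d_i=\xi_i-x_i$. An update by process $i$ has the effect

$$d_i^{\rm new}=\operatorname{median}\big(\xi_i^{\rm new}-L,\ d_i^{\rm old},\ \xi_i^{\rm new}\big).$$

The same equation holds for the other process, whose values do not change. The median is 1-Lipschitz in the maximum norm, so $|d_1-d_2|\le1$ by induction. Once both processes have taken a step after the last flip, we have $\xi_1=\xi_2$, and therefore $|x_1-x_2|\le1$. This proves Item 1.

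In Item 2, $\xi$ is eventually nondecreasing and tends to infinity. By fairness, so does $\xi_i$. The values $\delta$ are thus eventually nonnegative and infinitely often positive, and $x_i$ saturates at $L$. The other cases are symmetric. ∎

**Lemma 3.** *If $A_{\mathsf E}$ and $A_{\mathsf W}$ are homotopic, then the instance has a solution.*

*Proof.* After reparametrizing a homotopy, we have a continuous map $F:[0,1]^2\to|K|$ that sends $\{1\}\times[0,1]$ into $A_{\mathsf E}$ and $\{0\}\times[0,1]$ into $A_{\mathsf W}$, equals $p$ on $[0,1]\times[\frac23,1]$, and equals $q$ on $[0,1]\times[0,\frac13]$. By uniform continuity, there is $L\ge3$ such that every barycentric coordinate of $F$ varies by less than $\frac13$ between points at maximum-norm distance at most $1/L$.

For $z\in\{0,\dots,L\}^2$, let $g_1(z)$ be a vertex whose barycentric coordinate at $F(z/L)$ is at least $\frac13$. Put

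$$g_2(z)=\{g_1(z'):\|z'-z\|_\infty\le1\}.$$

All these vertices have a positive coordinate at $F(z/L)$, so $g_2(z)$ is a simplex. Process $i$ maintains $z_i$ and answers $g_i(z_i)$ when asked.

Consider a fair joint run in which $\mathrm{Inf}$ is contained in a region. We apply Lemma 2.

- If $\mathrm{Inf}$ contains no direction, then the final counter values satisfy $g_1(z_1)\in g_2(z_2)$. Hence $\mathrm{Inf}\subseteq D_{g_1(z_1)}$.
- Suppose $\mathrm{Inf}\subseteq\{\mathsf E,\mathsf N,\mathsf S\}\cup V$. If $\mathsf E\notin\mathrm{Inf}$, then $\mathrm{Inf}\subseteq D_*$. Otherwise eventually $x_1=L$, so $g_1(z_1)\in A_{\mathsf E}$ and $\mathrm{Inf}\subseteq D_{\mathsf E}$.
- Suppose $\mathsf N\in\mathrm{Inf}\subseteq\{\mathsf N\}\cup\Sigma$. Then eventually $x_2'=L$, so $g_2(z_2)=\{p\}$ and $\mathrm{Inf}\subseteq D_{\mathsf N}$.

The cases for $\mathsf W$ and $\mathsf S$ are symmetric. ∎

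**Lemma 4.** *If the instance has a solution, then $A_{\mathsf E}$ and $A_{\mathsf W}$ are homotopic.*

*Proof.* Fix a solution. We describe joint runs by words over the letters $a_i,b_i,t_i$, for $i\in\{1,2\}$. Each letter stands for two steps of process $i$. The first has input "flip $\alpha$", "flip $\beta$" or "ask", respectively, and the second has input "clear". Thus $\ell=\bot$ between letters.

For a finite word $w$, let $f_i(w)$ be the least label, in some fixed order, that is written infinitely often in $w\,t_i^\omega$. Then $f_1(w)$ is a vertex and $f_2(w)$ is a simplex.

*Step 1: Invisible changes.* Call two words *$j$-neighbours* if one is obtained from the other by inserting $a_ja_j$, $b_jb_j$ or $t_j$ at some position. The inserted part restores the state, so the observations of the other process do not change. Therefore

$$f_{3-j}(w)=f_{3-j}(w')\quad\text{for $j$-neighbours $w,w'$.}\tag{1}$$

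For the same reason, the fair run $w(t_1t_2)^\omega$ has $f_1(w),f_2(w)\in\mathrm{Inf}\subseteq V\cup\Sigma$. The only patterns that contain both a vertex and a simplex are the $D_v$. Hence

$$f_1(w)\in f_2(w)\quad\text{for all } w.\tag{2}$$

*Step 2: Words that force an answer.* Call a word *closed* if it flips each bit an even number of times. Consider the monoids of closed words with the following generators:

$$
\begin{aligned}
\Lambda_{\mathsf E}&=\langle a_1a_2,\ t_1,\ b_ib_j\ (i,j\in\{1,2\})\rangle, & \Lambda_{\mathsf N}&=\langle b_1b_2,\ t_2\rangle,\\
\Lambda_{\mathsf W}&=\langle a_2a_1,\ t_1,\ b_ib_j\ (i,j\in\{1,2\})\rangle, & \Lambda_{\mathsf S}&=\langle b_2b_1,\ t_2\rangle .
\end{aligned}
$$

A *configuration* consists of the state and both memories. Each $\Lambda_d$ acts on the finite set $Z$ of configurations that closed words reach. Call $c\in Z$ *$d$-recurrent* if, whenever a word of $\Lambda_d$ leads from $c$ to $c'$, another one leads back.

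Some word of $\Lambda_d$ takes any given configuration to a $d$-recurrent one, and $\Lambda_d$ preserves $d$-recurrence. By treating the elements of $Z$ one after another, we obtain a single nonempty word $w_d\in\Lambda_d$ that takes all of them to $d$-recurrent configurations. We claim that, for every closed word $u$,

$$f_1(u\,w_d\,v)\in A_d\quad\text{for } d\in\{\mathsf E,\mathsf W\},\ v\in\Lambda_d,\tag{3}$$

$$f_2(u\,w_{\mathsf N})=\{p\},\qquad f_2(u\,w_{\mathsf S})=\{q\}.\tag{4}$$

For (3), let $c$ be the configuration after $w=u\,w_{\mathsf E}\,v$. Choose $k$ such that $t_1^k$, started in $c$, writes $f_1(w)$. Since $c$ is $\mathsf E$-recurrent, there is $w'\in\Lambda_{\mathsf E}$ such that $t_1^k a_1a_2w'$ leads from $c$ to $c$. Repeating this cycle after $w$ gives a fair joint run with

$$\mathsf E,\ f_1(w)\in\mathrm{Inf}\subseteq\{\mathsf E,\mathsf N,\mathsf S\}\cup V.$$

The only pattern that contains $\mathsf E$ is $D_{\mathsf E}$, so $f_1(w)\in A_{\mathsf E}$.

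For (4), use a cycle $t_2^kb_1b_2w'$ in $\Lambda_{\mathsf N}$ in the same way. Now $\mathrm{Inf}\subseteq\{\mathsf N\}\cup\Sigma$, and the only pattern that contains both $\mathsf N$ and a simplex is $D_{\mathsf N}$. The cases $\mathsf W$ and $\mathsf S$ are symmetric.

*Step 3: A grid of histories.* Let $\overline w$ be the reversal of $w$. Deleting from the middle transforms $\overline ww$ into the empty word through a sequence of neighbours. Passing through the empty word, we obtain two sequences of closed words,

$$\overline{w_{\mathsf W}}\,w_{\mathsf W}=u_0,\ u_1,\dots,u_m=\overline{w_{\mathsf E}}\,w_{\mathsf E},\qquad\quad \overline{w_{\mathsf S}}\,w_{\mathsf S}=v_0,\ v_1,\dots,v_{m'}=\overline{w_{\mathsf N}}\,w_{\mathsf N},$$

in which successive words are neighbours. The $v_l$ use only the letters $b_1,b_2,t_2$. Define

$$G(k,l)=f_1(u_kv_l).$$

The four values of $G$ on a unit square lie in a common simplex. To see this, let $u_k,u_{k+1}$ be $i$-neighbours and $v_l,v_{l+1}$ be $j$-neighbours. If $i=j=1$, then all four words have the same $f_2$ by (1), and this simplex contains the four values by (2). If $i=2$, then (1) shows that the only values are $G(k,l)$ and $G(k,l+1)$. These are equal if $j=2$, and both lie in $f_2(u_kv_l)$ if $j=1$. The case $j=2$ is symmetric.

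Now consider the boundary. By (2) and (4), $G(k,m')=p$ and $G(k,0)=q$ for all $k$. Deleting all letters $t_2$ from $v_l$ leaves a word in $\Lambda_{\mathsf E}\cap\Lambda_{\mathsf W}$, and by (1) it does not change $f_1(u_kv_l)$. Thus (3) gives $G(m,l)\in A_{\mathsf E}$ and $G(0,l)\in A_{\mathsf W}$ for all $l$.

Cut each unit square along a diagonal and extend $G$ affinely. This gives a continuous map $[0,m]\times[0,m']\to|K|$ that is constantly $p$ on the top and $q$ on the bottom. Since the paths are induced, the right side is mapped into $A_{\mathsf E}$ and the left side into $A_{\mathsf W}$. A path within an arc, from one end to the other, is homotopic to that arc. Hence $A_{\mathsf E}$ and $A_{\mathsf W}$ are homotopic. ∎

Theorem 1 follows from Lemmas 1, 3 and 4.

**Corollary 1.** *Every instance above can be solved with one added shared bit and no private memory. Among the instances that can be solved with private memory alone, the memory required is not bounded by any computable function of the size of the instance.*

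*Proof.* Let the shared bit record whether the last flip of $\beta$ wrote $\mathsf N$. If so, the processes answer $p$ and $\{p\}$, and otherwise $q$ and $\{q\}$. As $p$ and $q$ lie on both paths, the three cases in the proof of Lemma 3 show that $\Phi$ holds. A computable bound on private memory would let us decide these instances by model checking finitely many candidates. ∎

In particular, the graph game is won in every one of these instances.

### 4.2 Two Processes, Safety

The graph game differs from AGS even for invariants. Suppose that process 2 can leave $s_0$, violate only $\Phi_1$, and return to $s_0$. Suppose also that process 1 can abort the program, which violates both specifications. In the game, process 1 aborts exactly if it has seen the detour. A refinement may miss the detour, so it has to abort in any case, and there is no solution. With two processes, such situations can be detected efficiently.

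**Theorem 2.** *AGS for two processes under perfect information is decidable in polynomial time for safety specifications. If a solution exists, there is one in which each process stores two states and one bit.*

*Proof.* Let $\Phi_i=\mathsf G B_i$, and write $j=3-i$ throughout. A step is *$i$-good* if its state and input lie in $B_i$, and *$i$-bad* otherwise. We compute four objects.

- $\mathrm{Pun}_i$ is the set of states from which process $i$, seeing the whole history, can force a $j$-bad step in every fair run. After redirecting $j$-bad steps to a sink, this is a Rabin game with at most three pairs: reach the sink, or one of the processes is scheduled only finitely often. It is solvable in polynomial time, and one positional strategy $\pi_i$ wins from all of $\mathrm{Pun}_i$ [13]. A $j$-good step of process $j$ cannot leave $\mathrm{Pun}_i$.

- Call a step *tolerable* for $i$ and $U\subseteq Q$ if it is $j$-bad, or has its target in $\mathrm{Pun}_i$, or is $i$-good with target in $U$. Let $\mathrm{Def}_i$ be the greatest $U$ such that, for every state in $U$ and every input, all steps of process $j$ and some step of process $i$ are tolerable. Note that $\mathrm{Pun}_i\subseteq\mathrm{Def}_i$.

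- We write $r\leadsto_i s$ if some path of steps of process $j$ leads from $r$ to $s$, consists of $j$-good steps, and contains an $i$-bad step.

- $\mathrm{Co}$ is the greatest set of triples $(i,r,s)$ such that each of them satisfies:
  - (a) $s\in\mathrm{Def}_1\cap\mathrm{Def}_2$;
  - (b) $r\not\leadsto_j s$;
  - (c) for every input $y$ we have $(s,y)\in B_1\cap B_2$, and some step $(s,i,y,c)$ has a target $s'$ with $(i,r,s')\in\mathrm{Co}$ and $(j,s',s')\in\mathrm{Co}$.

All four are computable in polynomial time. We show that a solution exists if and only if $(1,s_0,s_0)$ and $(2,s_0,s_0)$ lie in $\mathrm{Co}$.

*Necessity.* Fix a solution. Consider all triples $(i,r,s)$ such that some finite joint run ends with a possibly empty sequence of steps of process $i$ from $r$ to $s$. This set contains the two initial triples, so it suffices to show that it satisfies (a)–(c).

All steps of joint runs are good for both processes, which gives (c). If $r\leadsto_j s$, extend the run to a fair joint run and replace the sequence from $r$ to $s$ by the witnessing path. The result conforms to $\rho_j$, satisfies $\Phi_i$ and violates $\Phi_j$. This contradicts (AG$_j$), so (b) holds.

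For (a), let $U_i$ be the set of states from which process $i$, seeing the whole history, can enforce $\Phi_j\to\Phi_i$ on fair runs. By (AG$_i$), it contains all states of joint runs. Take a $j$-good step from $U_i$, made either by process $j$ or by a winning strategy of process $i$. If it is $i$-good, its target is in $U_i$. If it is $i$-bad, the strategy must go on to force a $j$-bad step, so its target is in $\mathrm{Pun}_i$. Hence $U_i\subseteq\mathrm{Def}_i$, for both $i$.

*Sufficiency.* Process $i$ stores two states $l_i,r_i$, initially $s_0$, and an alarm bit, initially off. When scheduled in state $s$, it acts as follows.

1. If $l_i\leadsto_i s$, it raises the alarm. If $s\ne l_i$, it sets $r_i:=s$.
2. If the alarm is on, it follows $\pi_i$. Otherwise, if $(i,r_i,s)\in\mathrm{Co}$, it takes the step given by (c). Otherwise it takes a step that is tolerable for $i$ and $\mathrm{Def}_i$. Where this prescribes nothing, it takes any step.
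3. If its step is $i$-bad, it raises the alarm. It sets $l_i$ to the target.

For (AG$_i$), consider a fair conforming run whose steps are all $j$-good. Until the alarm is raised, all steps are tolerable and all states lie in $\mathrm{Def}_i$. Suppose the alarm is first raised in line 1. The path witnessing $l_i\leadsto_i s$ starts in $\mathrm{Def}_i$, so it enters $\mathrm{Pun}_i$ at its $i$-bad step and stays there. Thus $s\in\mathrm{Pun}_i$. If the alarm is first raised in line 3, then the target is in $\mathrm{Pun}_i$ by tolerability. In both cases $\pi_i$ forces a $j$-bad step, a contradiction. So the alarm is never raised. An $i$-bad step of process $i$ would raise it at once, and one of process $j$ would raise it at the next step of process $i$. Therefore $\Phi_i$ holds.

For (Joint), we show by induction that every step of a joint run is taken without alarm and according to (c). Suppose this holds so far, and process $i$ is scheduled in $s$. By (c), or by the assumption on $s_0$, we have $(k,r_k,l_k)\in\mathrm{Co}$ and $(3-k,l_k,l_k)\in\mathrm{Co}$ for $k=1,2$. Consider the steps since the last step of process $i$, or since the start.

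- If there are none, then $s=l_i$, and (b) for $(j,s,s)$ excludes the alarm.
- Otherwise $s=l_j$. Among these steps, only the first can have assigned $r_j$. The steps of process $j$ since $r_j$ was last assigned or initialized therefore form a path of good steps from $r_j$ through $l_i$ to $s$. So $l_i\leadsto_i s$ would imply $r_j\leadsto_i s$, contradicting (b) for $(j,r_j,s)$.

Finally, the triple tested in line 2 is $(i,r_i,l_i)$ if $s=l_i$, and $(i,l_j,l_j)$ otherwise. Both lie in $\mathrm{Co}$. ∎

### 4.3 Three Processes, Safety

Cooperative synthesis for invariants under perfect information is a safety game. Positional strategies suffice, so it is polynomial for any number of processes. The conditions (AG$_i$) change this.

**Theorem 3.** *AGS for three processes under perfect information is undecidable for safety specifications.*

The idea is that processes 1 and 2 each walk through a tiling, while process 3 compares their tiles. The state holds the data of only one of them at a time, so process 3 must supply the other's data from memory. Conditions (AG$_1$) and (AG$_2$) force it to do so truthfully.

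*Proof.* A *domino system* consists of a finite set $T$ and relations $H_1,H_2\subseteq T^2$. A tiling $\theta:\mathbb Z^2\to T$ must satisfy $(\theta(x),\theta(x+e_k))\in H_k$ for both unit vectors $e_k$. The systems with a doubly periodic tiling are recursively inseparable from those with no tiling [14, 6]. We construct an instance that is solvable in the first case and unsolvable in the second.

*The instance.* A *record* is a pair $(r,t)\in\{0,1\}^2\times(T\cup\{\bot\})$. Let $z_0=(0,\bot)$. The inputs are the *shifts* $\delta\in\{0,e_1,e_2\}$. There is an absorbing state $\mathrm{Fail}$. For $i\in\{1,2\}$, records $z$ and shifts $\delta$, there are states $\mathrm{Call}(i,z,\delta)$, owned by process $i$, and states $\mathrm{Ret}(i,z)$ and $\mathrm{Bad}(i,z)$, owned by process 3. Steps of a non-owner leave the state unchanged. The initial state is $\mathrm{Ret}(2,z_0)$. Owners move as follows, where $\oplus$ is addition modulo 2.

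- In $\mathrm{Call}(i,(r,t),\delta)$, process $i$ either moves to $\mathrm{Fail}$, or picks $t'\in T$ and moves to $\mathrm{Ret}(i,(r\oplus\delta,t'))$.
- In $\mathrm{Ret}(i,z_i)$ with input $\delta$, process 3 either moves to $\mathrm{Bad}(i,z_i)$, or *declares* a record $z_j$ for $j=3-i$. In the initial state it can declare only $z_0$. Write $z_k=(r_k,t_k)$ and $d=r_1\oplus r_2$. The records *clash* if $t_1,t_2\ne\bot$ and either $d=0$ and $t_1\ne t_2$, or $d=e_k$ and $(t_2,t_1)\notin H_k$. A clash leads to $\mathrm{Fail}$. Otherwise the target is $\mathrm{Call}(j,z_j,\delta')$. Here $\delta'=\delta$ if $d+\delta$ (for $j=1$) or $d-\delta$ (for $j=2$), computed in $\mathbb Z^2$, lies in $\{0,1\}^2$. If it does not, then $\delta'=0$.
- In $\mathrm{Bad}(i,z)$, process 3 moves to any state $\mathrm{Call}(i,z',\delta)$ with $z'\ne z$.

The invariant $\Phi_3$ forbids $\mathrm{Fail}$. For $i\in\{1,2\}$, the invariant $\Phi_i$ forbids $\mathrm{Fail}$ and all states $\mathrm{Bad}(i,z)$.

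*A periodic tiling $\theta$ gives a solution.* For $i\in\{1,2\}$, let $x_i$ be the sum of the shifts in the calls of process $i$. The process stores $x_i$ modulo the periods, and the record it returned last, initially $z_0$. If it is called with a different record, it moves to $\mathrm{Fail}$. Otherwise it picks $\theta(x_i)$. Process 3 remembers the last records of both and always declares them truthfully.

In a joint run, $d=x_1-x_2\in\{0,1\}^2$ at every declaration, so there is no clash and (Joint) holds. Condition (AG$_3$) holds because $\Phi_1$ implies $\Phi_3$. For (AG$_i$), suppose a fair run conforming to $\rho_i$ visits $\mathrm{Bad}(i,z)$. Then $z$ is the record stored by process $i$. The process is next called with a different record and moves to $\mathrm{Fail}$, which violates $\Phi_3$.

*A solution gives a tiling.* Consider the infinite joint runs that always schedule the owner and have input 0 at the steps of processes 1 and 2. They avoid all forbidden states. Hence they call processes 1 and 2 alternately and are fair.

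In such a run, every call shows process $i$ the record it returned last, or $z_0$ at its first call. For the first call of process 1 this is built in. Every other call $\mathrm{Call}(i,z',\delta)$ is reached from the preceding $\mathrm{Ret}(i,z)$ without a step of process $i$. If $z'\ne z$, replace this segment by the two steps through $\mathrm{Bad}(i,z)$. The new run is fair, conforms to $\rho_i$, and violates only $\Phi_i$. This contradicts (AG$_i$).

Consequently, the tiles that process $i$ picks depend only on the shifts in its own calls. Fix $L\geq1$. For $x=(k,l)\in\{0,\dots,L\}^2$, let $\theta_i(x)$ be its last tile after the sequence of shifts

$$w(x)=e_1^{\,k}\,0^{L-k}\,e_2^{\,l}\,0^{L-l}.$$

Let $d\in\{0,e_1,e_2\}$ be such that $x+d$ is in the square. Supply $w(x+d)$ for the calls of process 1 and $w(x)$ for those of process 2. Process 1 is called first in each round, so the difference of the sums stays in $\{0,1\}^2$, and no shift is replaced by 0. The next declaration compares $\theta_1(x+d)$ with $\theta_2(x)$ at offset $d$, and there is no clash. Thus $\theta_1=\theta_2$ is a tiling of the square. Since $L$ is arbitrary, the plane can be tiled by compactness. ∎

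## 5 An Algorithm for AGS with Shared Memory

We now let a solution add one shared variable, with a finite domain $M$ and an initial value of its own choosing. A refinement becomes a function $\rho_i:M\times M_i\times O_i\to M\times M_i\times C$. As with the other variables in [4], reading and writing happen in one step.

In (AG$_i$), we must say what the unrefined processes do with this variable. If it is *protected*, they leave it unchanged. If it is *unprotected*, each of their steps may overwrite it arbitrarily. The second variant keeps a solution robust against replacement processes that use the new variable differently.

**Theorem 4.** *For every fixed $n\ge2$, AGS under partial information with added shared memory is EXPTIME-complete for safety and GR(1), and 2EXPTIME-complete for LTL. This holds for both protected and unprotected memory.*

*Proof.* We reduce to the synthesis of a single machine. A *coordinator* is a finite Mealy machine that reads pairs $(i,o)$ with $o\in O_i$ and outputs choices. The *log* of a run has the letter $((i,o_i(s,y)),c)$ for each step $(s,i,y,c)$. The following words are *forbidden*.

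1. The logs of fair runs that violate $\bigwedge_j\Phi_j$.
2. For each $i$, the words obtained as follows from logs of fair runs that violate $(\bigwedge_{j\ne i}\Phi_j)\to\Phi_i$. In the protected variant, erase the letters of all processes other than $i$. In the unprotected variant, replace each such letter by an arbitrary finite, possibly empty, word of letters of processes other than $i$.

We claim that a solution exists if and only if some coordinator produces no forbidden word.

Given a solution, take the coordinator with states $M\times M_1\times\dots\times M_n$ that executes $\rho_i$ on input $(i,o)$. If it produces a word of the first kind, then (Joint) fails. If it produces a word of the second kind, then (AG$_i$) fails. In the unprotected variant, this uses that a replacement word affects process $i$ only through the shared variable. The replaced step can have the same effect by overwriting it.

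Conversely, take such a coordinator and let the shared variable hold its state. Process $i$ keeps a private copy of the value it wrote last, initially the initial state. When scheduled, it tests whether the shared value is reachable from the copy by inputs of other processes. If so, it uses the shared value, and otherwise the copy. From this state it executes the coordinator on its own observation, makes the resulting choice, and writes the new state to both places.

In a joint run the test always succeeds, so the coordinator produces the log, and (Joint) holds. Now consider a run as in (AG$_i$). Each value that process $i$ uses is reachable from its copy by a finite word of inputs of other processes. We can take this word to be empty if the variable is protected, or if no other process has moved since the last step of process $i$. Hence the coordinator produces a word obtained from the log as in Item 2. This word is not forbidden, so (AG$_i$) holds.

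*Upper bounds.* Safety formulas, GR(1) formulas and their negations have nondeterministic Büchi automata of polynomial size. LTL formulas have automata of exponential size. For fixed $n$, products with the sketch and the fairness condition, followed by the erasure or substitution in Item 2, give a Büchi automaton for the forbidden words with only polynomial overhead. Determinize and complement it. The resulting parity automaton has exponentially many states and polynomially many priorities in the size of the Büchi automaton. Solving the associated parity game takes exponential time in that size, and yields a finite coordinator whenever one exists [13].

*Lower bounds.* Safety games with a partially informed controller are EXPTIME-hard [20, 2], and LTL realizability is 2EXPTIME-hard [21]. Finite memory suffices in both. Let process 1 be the controller. Let process 2 have no choices, hold the hidden state, and execute the opponent's moves, which it reads from inputs that only it observes. A turn bit makes the two alternate, and any further processes idle.

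Let $\Phi_1$ be the objective, and let all other specifications be *true*. For GR(1), make unsafe states absorbing and use $\mathsf{GF}\,\mathit{safe}$. For LTL, add a flag that each step sets to indicate whether it completed a round, and relativize the formula to the flagged positions. A winning controller gives a solution that ignores the shared variable. Conversely, (AG$_1$), applied to runs that leave this variable untouched and schedule the processes cyclically, makes $\rho_1$ a winning controller. ∎

## 6 Related Work

**Assume-guarantee synthesis.** Chatterjee and Henzinger [7] introduced AGS and solved it through secure equilibria in graph games. Chatterjee and Raman [8] applied it to protocols with three participants. Our model, including the requirement that added memory be private, is that of Bloem et al. [4]. Our results do not affect the theorems about graph games in these papers, nor the soundness of the bounded synthesis procedure of [4]. Corollary 1 shows that no computable memory bound makes that search complete for private memory, even under perfect information.

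**Distributed synthesis.** Pnueli and Rosner [19] proved undecidability for processes with separate inputs. Comparing two processes at an offset unknown to them, as in Theorem 3, goes back to their proof. Madhusudan and Thiagarajan [18] obtained undecidability from local specifications. The new part of Theorem 3 is that the assume-guarantee conditions create the hidden state.

The closest predecessor of Theorem 1 is due to Schewe and Finkbeiner [23], who showed that asynchronous synthesis from temporal logic is undecidable once two processes are unknown. In view of their result, undecidability for full LTL is to be expected. Theorem 1 needs neither hidden variables nor a formula that relates different points in time.

Gimbert [12] proved undecidability for asynchronous games with causal memory, in which processes do not see a global state. Bollig et al. [5] connect the decidability of two-process LTL synthesis under message adversaries with repeated consensus. Avni et al. [1] compose independently designed policies on a common graph, and give conventions under which stochastic schedulers satisfy all objectives almost surely. Theorem 4 combines the pooling of information known from causal memory [11] with synthesis under incomplete information [17].

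**Topology and agreement.** Gafni and Koutsoupias [10] and Herlihy and Rajsbaum [15] used contractibility of loops to prove that wait-free solvability of tasks is undecidable; see [22] for recent extensions. We take the source problem of Theorem 1 from this work. Those reductions need three processes, and finite one-shot tasks for two processes are decidable [3]. Our second dimension comes instead from two successive parts of a long history, which can be varied independently. Two-process approximate agreement with one-bit registers appears in [9]. The median estimate in Lemma 2 is the non-expansiveness of the play operator from the theory of hysteresis [16].

## 7 Conclusion

Making all variables of a sketch visible does not make AGS decidable. With finite private memory, the problem is undecidable for two processes with a GR(1) specification, and for three processes with invariants. Two processes with invariants remain polynomial. Allowing synthesis to add shared memory of any finite size restores decidability, whatever the processes observe.

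Two questions remain open for two processes under perfect information. First, our GR(1) formula has five guarantees, but its number of assumptions grows with the complex. We do not know the status of the problem when both numbers are fixed, or for generalized Büchi specifications. Second, Theorem 1 relies on refinements being finite-state, as they are in [4]. With an unbounded counter, both processes could track the vertical position exactly and solve all our instances. Decidability for GR(1) with infinite-state refinements is therefore a separate question.
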